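# Flatness of creases in the inf-convolution model for bounded images

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second order component $v$ of the decomposition $u_d=u+v+w$ given by the $TV$–$TV^2$ inf-convolution model, with quadratic fidelity and the Frobenius norm of the Hessian. For bounded data, in any dimension, we prove that on every convex subdomain the singular part of $D^2v$ is a superposition of disjoint hyperplane sections, each with a constant weight. Thus a crease of $v$ cannot bend, meet another crease or stop inside the domain. In dimensions two and three, $v$ is then locally the sum of these flat folds and of a function in $C^1\cap W^{2,1}$. In the same two dimensions, for arbitrary $L^2$ data, $v$ is locally Lipschitz and is, at every point, either differentiable or tangent to a single fold. Flatness can fail for data that belong to every $L^p$, $p<\infty$.

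**Keywords** Second order total variation · inf-convolution · creases · regularity of minimizers

**Mathematics Subject Classification** 49N60 · 49Q20 · 68U10

## 1 Introduction

The Rudin–Osher–Fatemi (ROF) model [19] splits an image $u_d$ into a function of bounded variation and a remainder. Its solutions may jump along curved contours, and these jumps are well understood [10]. To represent slopes without staircases, Chambolle and Lions [12] added a component whose *gradient* has bounded variation. One writes $u_d=u+v+w$, where $(u,v)$ minimizes
$$\tfrac12\|u_d-u-v\|_{L^2}^2+\lambda\,TV(u)+\mu\,TV^2(v).$$
Bergounioux and Piffet used the term $TV^2$ alone for denoising [6], and the full functional for texture analysis [7]. Total generalized variation [9] is a related construction.

Bergounioux [5] analysed the structure of the three components. There, the regularity of the "smooth" part $v$ comes from an embedding: functions of the bounded Hessian space $BH(\Omega)$ are continuous in the plane [14]. This space still allows unbounded gradients, conical tips, Cantor parts, and networks of curved *creases*, that is, jumps of the gradient. By analogy with the ROF model, one may expect $v$ to retain curved creases as $u$ retains curved contours.

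Our purpose is to determine which of these singularities occur inside $\Omega\subset\mathbb R^d$, when the Hessian is measured in the Frobenius norm. It turns out that the analogy fails.

- For bounded data and any $d\ge2$, the whole singular part of $D^2v$, Cantor part included, is locally a superposition of flat folds that do not cross (Theorem 1).
- For $L^2$ data and $d\le3$, $v$ is locally Lipschitz, and at every point it is either differentiable or tangent to one fold (Theorem 2). Tips and transversal junctions never occur.
- For bounded data and $d\le3$, what remains of $v$ after the flat folds are subtracted is of class $C^1$ (Theorem 3).

The results also hold for the model with $TV^2$ alone. Two examples show that flat folds do occur, and that circular creases occur for slightly unbounded data.

Earlier results on the fine structure of such minimizers concern dimension one [18], the jumps of the image itself [11, 23], and boundedness [8]. Regularity is also known when the norm is replaced by a smooth, sufficiently elliptic integrand [17]. Ambrosio, Brena and Conti [2] proved that truncated cones are extreme points of the unit ball of $TV^2$. By Theorem 2, they are never the component $v$ of a solution when $d\le 3$. We know of no earlier flatness, Lipschitz or $C^1$ theorem for minimizers of the non-smoothed functional with $d\ge2$.

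The closest work in method is the $H^1_{loc}$ regularity of bending moments in elasto-plastic plates, due to Seregin [20] and Demyanov [15]. Our basic estimate is a counterpart of theirs without an elastic term, and has the form of the Sternberg–Zumbrun stability inequality [22]. We combine it with a renormalization argument in the spirit of DiPerna and Lions [16] and with Alberti's theorem [1]. In low dimension we also use a monotonicity identity modelled on Simon's [21], the logarithmic cut-off of stable minimal surface theory, and the connection form from Chern's proof of the Gauss–Bonnet formula [13].

Section 2 fixes the framework. In Section 3 we present the model and estimate the direction of the Hessian by means of a dual field. Section 4 proves flatness. Section 5 treats dimensions two and three and gives the examples.

## 2 Functional framework

### 2.1 Spaces $BV(\Omega)$ and $BH(\Omega)$

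Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, and $\omega$ denotes an open set with $\omega\Subset\Omega$. The space $\mathbb S$ of symmetric matrices carries the product $A:B=A_{ij}B_{ij}$ and the associated (Frobenius) norm. Repeated indices are summed, balls are open, and constants $C,c>0$ may change from line to line.

We refer to [3] for $BV(\Omega)$ and set $TV(u)=|Du|(\Omega)$. The space $BH(\Omega)$ consists of the $v\in W^{1,1}(\Omega)$ whose Hessian is a finite measure, and $TV^2(v)=|D^2v|(\Omega)$. The subspace $BH_0(\Omega)$ is defined by $\nabla v=0$ on $\partial\Omega$.

For a given $v\in BH(\Omega)$ we write
$$H=D^2v=N\rho,\qquad \rho=|D^2v|,\qquad |N|=1.$$
The Lebesgue decompositions are $H=H^a+H^s$ and $\rho=\rho^a+\rho^s$, with $H^a=\nabla^2v\,dx$. The measure $\rho$ vanishes on $\mathcal H^{d-1}$-null sets. Alberti's theorem [1] states that the singular part of the derivative of a $BV$ map has rank one. Hence
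$$N\in\mathcal R:=\{\pm\nu\otimes\nu:\ |\nu|=1\}\qquad\rho^s\text{-a.e.}$$

For a matrix field $M$ and a vector $p$, set
$$(\operatorname{curl}M)_{ijk}=\partial_kM_{ij}-\partial_iM_{kj},\qquad (p\wedge M)_{ijk}=p_kM_{ij}-p_iM_{kj}.$$
Then $\operatorname{curl}H=0$. For a bounded Borel function $b$ and a test field $Y$,
$$\langle\operatorname{curl}(bH),Y\rangle=-\int(\partial_kY_{ijk}N_{ij}-\partial_iY_{ijk}N_{kj})\,b\,d\rho.\tag{2.1}$$
We say that $b:\Omega\to[0,1]$ *has defect $\kappa$ in $\omega$* if the modulus of (2.1) is at most $\kappa\|Y\|_{L^2(\rho)}$ for all $Y\in C^1_c(\omega)$.

**Lemma 1** *Let $S$ be a smooth $\mathbb S$-valued field, $\operatorname{div}^2S=\partial_i\partial_jS_{ij}$, and $\phi\in C_c^\infty(\Omega)$. Then*
$$\Big|\int\phi\,\Delta S:dH-\int\phi\operatorname{div}^2S\;d\Delta v\Big|\le C\int|\nabla\phi||\nabla S|\,d\rho .$$

*Proof.* Test $\operatorname{curl}H=0$ with $Y_{ijk}=\phi\,\partial_kS_{ij}$ and with $Y_{ijk}=\phi\,\delta_{ij}(\operatorname{div}S)_k$. This shows that each of the two integrals equals $\int\phi\,\partial_k(\operatorname{div}S)_j\,dH_{kj}$, up to terms bounded by the right-hand side. □

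### 2.2 Regularization by the heat kernel

Let $G_t$ be the heat kernel of $\mathbb R^d$ and $f_t=G_t*f$. Functions on $\Omega$ are extended by zero. Given a measurable $\xi:\mathbb R^d\to\mathbb S$ with $|\xi|\le1$, define
$$e_t(x)=1-\xi_t(x):N(x)=\int G_t(x-y)\big(1-\xi(y):N(x)\big)\,dy\ \ge0 .$$

**Lemma 2** *For $\rho$-a.e. $x$ and all $t>0$,*
$$\int G_t(x-y)|\xi(y)-N(x)|^2dy\le2e_t(x),\tag{2.2}$$
$$|\xi_t-N|^2+t|\nabla\xi_t|^2\le Ce_t,\qquad e_t+\sqrt t\,|\nabla\xi_t:N|\le Ce_{2t}.\tag{2.3}$$

*Proof.* Since $|\xi-N|^2\le2(1-\xi:N)$, we have (2.2). As $\int\nabla G_t=0$, we may subtract the constant $N(x)$ from $\xi$ when computing $\nabla\xi_t(x)$. The first part of (2.3) then follows from the Cauchy–Schwarz inequality and $\int|\nabla G_t|^2/G_t=d/(2t)$. The second follows from $G_t+\sqrt t|\nabla G_t|\le CG_{2t}$. □

## 3 The second order model

### 3.1 Presentation of the model

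Let $u_d\in L^2(\Omega)$ and $\lambda,\mu>0$. Let $X$ be $BH_0(\Omega)$, as in [5], or $BH(\Omega)$. We consider
$$\min\Big\{\tfrac12\|u_d-u-v\|_{L^2}^2+\lambda TV(u)+\mu TV^2(v)\ :\ u\in BV\cap L^2,\ v\in X\cap L^2\Big\}.\tag{$\mathcal P_{\lambda,\mu}$}$$
For $d\le4$, every pair of finite energy lies in $L^2\times L^2$, because $BH(\Omega)\subset L^2(\Omega)$. We also allow $\lambda=+\infty$, meaning that $u=0$. This is the model of [6].

### 3.2 Optimality conditions

If $(u,v)$ is a solution and $w=u_d-u-v$, then $g=w/\mu$ satisfies
$$TV^2(v+\varphi)\ge TV^2(v)+\int g\varphi\quad\text{for all compactly supported }\varphi\in BH(\Omega)\cap L^2(\Omega).\tag{3.4}$$
From now on, $v\in BH(\Omega)\cap L^2(\Omega)$ is any function that satisfies (3.4) for some $g\in L^2(\Omega)$. The boundary condition plays no role.

**Lemma 3** *For every $\omega$ there is $\xi\in L^\infty(\Omega;\mathbb S)$ such that $|\xi|\le1$, $\operatorname{div}^2\xi=g$ in $\Omega$, and $\int_\omega e_t\,d\rho\to0$ as $t\to0$.*

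*Proof.* Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\omega$. The field $B=\chi H-D^2(\chi v)$ belongs to $L^1(\Omega;\mathbb S)$. On this space define
$$p(M)=\inf\Big\{\|M+D^2\zeta\|_{L^1}-\int g\zeta\ :\ \zeta\in C_c^\infty(\Omega)\Big\}.$$
By (3.4), $\int g\zeta\le\|D^2\zeta\|_{L^1}$. Thus $p$ is sublinear and $|p(M)|\le\|M\|_{L^1}$.

For $\varphi=\zeta-\chi v$ we have $D^2(v+\varphi)=(1-\chi)H+B+D^2\zeta$. So (3.4) gives
$$p(B)\ge\int\chi\,d\rho-\int g\chi v .$$
The Hahn–Banach theorem provides a linear form below $p$ that agrees with $p$ at $B$. It is represented by a field $\xi$ with $|\xi|\le1$. Since $p(\pm D^2\zeta)\le\pm\int g\zeta$, we get $\operatorname{div}^2\xi=g$ in $\Omega$.

After extension by zero, $\operatorname{div}^2\xi-g$ is supported in $\partial\Omega$. Therefore $\operatorname{div}^2\xi_t-g_t$ tends to zero locally uniformly in $\Omega$, with all its derivatives. It follows that
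$$\int\chi\,\xi_t:dH=\int\xi_t:B+\int\chi v\operatorname{div}^2\xi_t\ \longrightarrow\ p(B)+\int g\chi v\ \ge\int\chi\,d\rho .$$
As $e_t\ge0$, this proves the claim. □

### 3.3 Estimates on the direction of the Hessian

Fix $\omega$ and $\xi$ as in Lemma 3. For $\psi\in C_c^\infty(\omega)$ put $a(t)=\int\psi^2e_t\,d\rho$. Then $a(0^+)=0$ and $a'(t)=-\int\psi^2\Delta\xi_t:dH$. Lemma 1 and (2.3) give
$$a'(t)\le C\|\nabla\psi\|_{L^2(\rho)}\sqrt{a(t)/t}+C\int\psi^2d\rho-\int\psi^2g_t\;d\Delta v,\qquad 0<t\le1,\tag{3.5}$$
with $C$ independent of $\psi$.

**Proposition 1** *Let $d\le3$ and $E_s=s^{-2}e_{2s^2}$. There is $C$ such that, for all $\psi\in C_c^\infty(\omega)$ and $0<s\le\frac12$,*
$$\int\psi^2E_s\,d\rho\le C\int\big(|\nabla\psi|^2+s^{-3/2}\psi^2\big)\,d\rho.\tag{3.6}$$

*Proof.* We have $\|g_t\|_\infty\le Ct^{-3/4}\|g\|_{L^2}$ for $t\le1$. Integrating (3.5), we find that $a^*=\sup_{(0,t]}a$ satisfies
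$$a^*\le C\|\nabla\psi\|_{L^2(\rho)}\sqrt{ta^*}+Ct^{1/4}\int\psi^2d\rho .$$
Apply Young's inequality and take $t=2s^2$. □

For bounded data the factor $s^{-3/2}$ disappears, in every dimension. We shall use the following assumption.

$(\mathcal H_\infty)$ *Either $(u,v)$ solves $(\mathcal P_{\lambda,\mu})$ with $u_d\in L^\infty(\Omega)$, or $v$ satisfies (3.4) with $g\in L^2(\Omega)\cap L^\infty_{loc}(\Omega)$.*

**Proposition 2** *Assume $(\mathcal H_\infty)$. For every $\omega$ there are a measurable $\xi:\mathbb R^d\to\mathbb S$ with $|\xi|\le1$ and a constant $C$ such that*
$$\int_\omega e_t\,d\rho\le Ct,\qquad 0<t\le1.\tag{3.7}$$

*Proof.* After enlarging $\omega$, it suffices to prove $a(t)\le Ct$ for a fixed $\psi$. Constants may now depend on $\psi$. If $g\in L^\infty_{loc}$, then (3.5) reads $a'\le C\sqrt{a/t}+C$, and we conclude as in Proposition 1.

Now let $(u,v)$ be a solution with $u_d$ bounded. Then $u$ solves the ROF problem with weight $\lambda$ and datum $u_d-v$. Let $\hat u$ solve it with datum $-v$ (take $\hat u=0$ if $\lambda=+\infty$), and set $\hat w=-v-\hat u$. The ROF solution map preserves order and commutes with the addition of constants [4]. So $|u-\hat u|\le\|u_d\|_\infty$, and $w-\hat w$ is bounded. With $\phi=\psi^2$ and $Q_t(y)=\int y\,\Delta(\phi\hat w_t)\,dx$, inequality (3.5) becomes
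$$\mu a'\le C\sqrt{a/t}+C+Q_t(\hat w)+Q_t(\hat u).\tag{3.8}$$

The term $Q_t(\hat w)$ is a quadratic form in $\hat w$ with kernel $\Delta_x(\phi(x)G_t(x-y))$. The symmetric part of this kernel is
$$\Big[\psi(x)\psi(y)+\tfrac12(\psi(x)-\psi(y))^2\Big]\Delta G_t+(\nabla\phi(x)-\nabla\phi(y))\cdot\nabla G_t+\tfrac12(\Delta\phi(x)+\Delta\phi(y))G_t,$$
where $G_t$ is evaluated at $x-y$. The kernel $\psi(x)\psi(y)\Delta G_t$ is negative semidefinite. The rest is bounded by $C(|x-y|^2|\Delta G_t|+|x-y||\nabla G_t|+G_t)$, whose integral does not depend on $t$. Hence $Q_t(\hat w)\le C\|\hat w\|_{L^2}^2$. This settles the case $\lambda=+\infty$.

If $\lambda<+\infty$, then $\hat w/\lambda$ is a subgradient of $TV$ at $\hat u$. Repeat the proof of Lemma 3 with $D$ in place of $D^2$. It gives a vector field $z$ with $|z|\le1$ and $\hat w=-\lambda\operatorname{div}z$ in $\Omega$, such that
$$\hat a(t)=\int\phi\,\big(d|D\hat u|-z_t\cdot dD\hat u\big)\ge0$$
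tends to zero with $t$. As in (2.3), $t\int\phi|\nabla z_t|^2d|D\hat u|\le C\hat a(t)$. Moreover,
$$\int\partial_k(\phi\,\partial_kz_{t,i})\,dD_i\hat u=\int\partial_i(\phi\,\partial_kz_{t,i})\,dD_k\hat u .$$
Therefore
$$Q_t(\hat u)\le\lambda\int\nabla(\phi\operatorname{div}z_t)\cdot dD\hat u+C\le\lambda\int\phi\,\Delta z_t\cdot dD\hat u+C\sqrt{\hat a/t}+C .$$
The last integral equals $-\hat a'(t)$. By (3.8), $A=\mu a+\lambda\hat a$ satisfies $A'\le C\sqrt{A/t}+C$ and $A(0^+)=0$. Thus $A(t)\le Ct$. □

## 4 Solution properties for bounded data ($d\ge2$)

In this section we use only (3.7). Note that $H^s$ is not curl free for a general $BH$ function, as any curved crease shows.

### 4.1 The singular part is a Hessian

For $M\ge2$, choose a smooth $\beta_M:[0,\infty)\to[0,1]$ equal to $0$ on $[0,M]$ and to $1$ on $[M^2,\infty)$, with $\tau|\beta_M'(\tau)|\le2/\log M$. Let $b_M$ equal $\beta_M(|\nabla^2v|)$ $\rho^a$-a.e. and $0$ $\rho^s$-a.e.

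**Lemma 4** *We have $\operatorname{curl}H^s=\operatorname{curl}H^a=0$ in $\Omega$. Moreover, $b_M$ has defect $C/\log M$ in $\omega$, with $C$ independent of $M$.*

*Proof.* Let $k_\varepsilon$ be a mollifier supported in $B_\varepsilon$ whose profile is the square of a smooth function, so that $|\nabla k_\varepsilon|^2\le C\varepsilon^{-d-2}k_\varepsilon$. Set $\rho_\varepsilon=k_\varepsilon*\rho$, $H_\varepsilon=k_\varepsilon*H$, and
$$L(y)=\varepsilon^{-d}\rho(B_\varepsilon(y)),\qquad J(y)=\varepsilon^{-d-2}\int_{B_\varepsilon(y)}|N(x)-\xi(y)|^2d\rho(x).$$
By (2.2) and (3.7) with $t=\varepsilon^2$,
$$\int_{\{y\,:\,B_\varepsilon(y)\subset\omega\}}J(y)\,dy\le C.\tag{4.9}$$
Since $\operatorname{curl}H_\varepsilon=0$,
$$\nabla\rho_\varepsilon(y)\wedge\xi(y)=\int\nabla k_\varepsilon(y-x)\wedge(\xi(y)-N(x))\,d\rho(x).$$
Three applications of the Cauchy–Schwarz inequality give
$$|\nabla\rho_\varepsilon\wedge\xi|\le C\sqrt{LJ},\qquad|H_\varepsilon-\rho_\varepsilon\xi|\le C\varepsilon\sqrt{\rho_\varepsilon J},\qquad|\nabla\rho_\varepsilon|\le C\varepsilon^{-1}\sqrt{\rho_\varepsilon L}.$$
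Thus $|\nabla\rho_\varepsilon\wedge H_\varepsilon|\le C\rho_\varepsilon\sqrt{LJ}$, and
$$\big|\operatorname{curl}(\beta_M(\rho_\varepsilon)H_\varepsilon)\big|=|\beta_M'(\rho_\varepsilon)|\,|\nabla\rho_\varepsilon\wedge H_\varepsilon|\le\frac{C}{\log M}\sqrt{LJ}.$$

Let $\varepsilon\to0$. The fields $(1-\beta_M(\rho_\varepsilon))H_\varepsilon$ are bounded by $M^2$ and converge a.e. to $(1-\beta_M(|\nabla^2v|))\nabla^2v$. Hence $\beta_M(\rho_\varepsilon)H_\varepsilon$ converges to $b_MH+H^s$ as distributions. For $Y\in C^1_c(\omega)$ we also have $\int|Y|^2L\,dy\to|B_1|\int|Y|^2d\rho$. With (4.9), we obtain
$$|\langle\operatorname{curl}(b_MH+H^s),Y\rangle|\le\frac C{\log M}\|Y\|_{L^2(\rho)}.$$
Letting $M\to\infty$ gives $\operatorname{curl}H^s=0$. The other assertions follow. □

**Lemma 5** *For every smooth function $F$ on matrices, $\operatorname{curl}(F(N)H^s)=0$ in $\Omega$.*

*Proof.* By (2.3) and (3.7), $\xi_t\to N$ in $L^2(\omega,\rho)$ and $\nabla\xi_t$ is bounded in this space. Along a sequence $t\to0$, each $\nabla(\xi_t)_{ab}$ has a weak limit $\Gamma_{ab}=\Gamma_{ba}$, with values in $\mathbb R^d$. By Lemma 4, $\operatorname{curl}(F(\xi_t)H^s)=\nabla(F(\xi_t))\wedge H^s$. Passing to the limit,
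$$\operatorname{curl}(F(N)H^s)=\Big(\frac{\partial F}{\partial A_{ab}}(N)\,\Gamma_{ab}\Big)\wedge N\;\rho^s .\tag{4.10}$$

At $\rho^s$-a.e. point, $N=\pm\nu\otimes\nu$, and $p\wedge N=0$ exactly when $p$ is parallel to $\nu$. So it suffices to show that the projections $\gamma_{ab}$ of $\Gamma_{ab}$ on $\nu^\perp$ vanish.

The $j$-th column of $N_{ab}H^s$ and the $b$-th column of $N_{aj}H^s$ are the same vector measure, namely $\nu_a\nu_b\nu_j\,\nu\,\rho^s$. Computing its curl in both ways by (4.10) gives
$$\gamma_{ab}\,\nu_j=\gamma_{aj}\,\nu_b .$$
Multiplying by $\nu_j$ and summing, we get $\gamma_{ab}=(\gamma_{aj}\nu_j)\nu_b$. By symmetry, $\gamma_{ab}=\gamma\,\nu_a\nu_b$ for a single vector $\gamma\in\nu^\perp$.

Finally take $F(A)=|A|^2$. Then $F(N)=1$, so the left-hand side of (4.10) vanishes. This gives $N_{ab}\gamma_{ab}=0$, that is, $\gamma=0$. □

### 4.2 Structure of the solutions

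We write $\nu_P$ for a unit normal to an affine hyperplane $P$.

**Theorem 1 (Flatness)** *Let $d\ge2$, assume $(\mathcal H_\infty)$, and let $O\subset\Omega$ be open and convex. There is a locally finite signed measure $m$ on the set of hyperplanes meeting $O$ with the following properties.*

*i. In $O$, the singular part of the Hessian is*
$$(D^2v)^s=\int\nu_P\otimes\nu_P\;\mathcal H^{d-1}|_{P\cap O}\;dm(P).\tag{4.11}$$

*ii. Two distinct hyperplanes in the support of $m$ do not meet in $O$.*

*iii. On every open set $O'\Subset O$,*
$$v(x)=v_0(x)+\frac12\int_{\{P\,:\,P\cap O'\neq\emptyset\}}\operatorname{dist}(x,P)\,dm(P),\qquad v_0\in W^{2,1}(O').\tag{4.12}$$

*Proof.* (i) Disintegrate $\rho^s|_O$ with respect to $N$:
$$\rho^s|_O=\int_{\mathcal R}\rho_A\,d\pi(A),$$
where $\rho_A$ is concentrated on $\{N=A\}$. Apply Lemma 5 with all $F$ and a countable dense family of test fields. For $\pi$-a.e. $A=\pm\nu\otimes\nu$ we get $\operatorname{curl}(A\rho_A)=0$ in $O$. This says that the derivatives of $\rho_A$ along $\nu^\perp$ vanish.

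The sections of $O$ orthogonal to $\nu$ are connected. Hence $\rho_A$ is a superposition of the measures $\mathcal H^{d-1}|_{P\cap O}$ with $P\perp\nu$. Integrating in $A$ gives (4.11). Explicitly, with $P_x=x+\ker N(x)$, the measure $m$ is the image of
$$\frac{\operatorname{tr}N(x)}{\mathcal H^{d-1}(P_x\cap O)}\,d\rho^s(x)$$
under $x\mapsto P_x$. Comparing total variations in (4.11) shows that there is no cancellation, so $\rho^s|_O=\int\mathcal H^{d-1}|_{P\cap O}\,d|m|(P)$. The hyperplanes that meet a compact subset of $O$ have sections of area bounded below. They therefore have finite $|m|$-measure.

(ii) Suppose that $P_1\neq P_2$ lie in the support of $m$ and meet at the centre of a ball $B\Subset O$. Choose $\omega\Supset B$ and small neighbourhoods $\mathcal V_i$ of $P_i$. The sets $\mathcal A_i=\{\pm\nu_P\otimes\nu_P:P\in\mathcal V_i\}$ are then at positive distance from each other. Put
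$$\rho_i=\int_{\mathcal V_i}\mathcal H^{d-1}|_{P\cap O}\,d|m|(P)\le\rho,\qquad L_i(y)=\varepsilon^{-d}\rho_i(B_\varepsilon(y)).$$
We have $N\in\mathcal A_i$ $\rho_i$-a.e., and $L_i\le C/\varepsilon$.

For $P\in\mathcal V_1$ and $P'\in\mathcal V_2$, the points of $B$ within $\varepsilon/2$ of both hyperplanes fill a volume at least $c\varepsilon^2$. Since $|m|(\mathcal V_i)>0$, Fubini's theorem gives $\int_BL_1L_2\ge c$.

On the other hand, $\xi(y)$ is at distance at least $c$ from one of the two sets $\mathcal A_i$. Therefore
$$\varepsilon^2J\ge c\min(L_1,L_2)\ge c\,\varepsilon L_1L_2 .$$
Thus $\int_BJ\ge c/\varepsilon$, which contradicts (4.9) for small $\varepsilon$.

(iii) The Hessian of $\frac12\operatorname{dist}(\cdot,P)$ is $\nu_P\otimes\nu_P\,\mathcal H^{d-1}|_P$. So the function $v_0$ defined by (4.12) satisfies $D^2v_0=H^a$ in $O'$. □

**Corollary 1** *Assume $(\mathcal H_\infty)$ and let $\Omega$ be convex. If $(D^2v)^s$ vanishes near $\partial\Omega$, then $v\in W^{2,1}(\Omega)$.*

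*Proof.* Take $O=\Omega$. Every section has positive area in any neighbourhood of $\partial\Omega$, so $m=0$. □

## 5 Solution properties ($d\le3$)

If $d=2$, we regard $v$ and $g$ as functions on $\Omega\times(0,1)$. Averaging $\varphi$ in the third variable shows that (3.4) still holds. Estimate (3.7) is also preserved, with $\xi$ independent of that variable. We may therefore **assume $d=3$ in the proofs** of Sections 5.1–5.3. Assumption $(\mathcal H_\infty)$ is not made until Section 5.3.

Fix $\omega$, the field $\xi$ of Lemma 3, and a compact set $\omega'\subset\omega$. We place the origin at an arbitrary point of $\omega'$. All constants are independent of this point. Set
$$n=\frac x{|x|},\qquad\Theta(r)=\frac{\rho(B_r)}{r^2},\qquad\Theta_b(r)=\frac1{r^2}\int_{B_r}b\,d\rho .$$
For a small $r_0<\operatorname{dist}(\omega',\partial\omega)$, define
$$r_{k+1}=r_k^{9/8},\qquad\delta_k=|\log r_k|^{-1/2}.$$
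The sequence $\delta_k$ decreases geometrically.

### 5.1 Growth of the Hessian

**Lemma 6** *If $r_0$ is small enough, then $\Theta\le C$ on $(0,r_0]$ and*
$$\int_{B_{2r_k}}E_s\,d\rho\le C\delta_k^2\qquad(k\ge1,\ r_{k+1}\le s\le r_k).\tag{5.13}$$
*If $b$ has defect $\kappa$ in $\omega$ and $1\le k<l$, then*
$$\Theta_b(r_l)+\frac12\int_{B_{r_k}\setminus B_{r_l}}\frac{|Nn|^2}{|x|^2}\,b\,d\rho\le\Theta_b(r_k)+C\delta_k+C\frac\kappa{\delta_l}.\tag{5.14}$$

*Proof. Step 1.* Let $\Theta_k^*=\sup_{[r_k,r_0]}\Theta$. Choose $\psi\in C_c^\infty(B_{r_{k-1}};[0,1])$ equal to $1$ on $B_{2r_k}$, with $|\nabla\psi|\le C\delta_k^2/|x|$. Its gradient lives on at most $C\delta_k^{-2}$ dyadic annuli, so $\int|\nabla\psi|^2d\rho\le C\delta_k^2\Theta_k^*$. Also, $r_{k+1}^{-3/2}r_{k-1}^2=r_k^{13/144}\le C\delta_k^2$. Thus (3.6) gives
$$\int_{B_{2r_k}}E_s\,d\rho\le C\delta_k^2\Theta_k^*\qquad(r_{k+1}\le s\le r_k).\tag{5.15}$$

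*Step 2.* Let $r<R\le r_1$, $S=\xi_{r^2}$ and $I=\int_{B_R}E_r\,d\rho$. By (2.3),
$$|\nabla S|^2+r^{-2}|S-N|^2+r^{-2}(1-S:N)+r^{-1}|\nabla S:N|\le CE_r .$$
Use (2.1) with
$$Y_{ijk}=h(|x|)\,x_kS_{ij},\qquad h(\tau)=\tfrac12\big(\max(r,\tau)^{-2}-R^{-2}\big)_+ .$$
This is justified by a one-sided mollification of $h$, with $h'$ understood as the right derivative. The integrand in (2.1) is
$$\Big(\frac{\mathbf 1_{B_r}}{r^2}-\frac{\mathbf 1_{B_R}}{R^2}\Big)S:N+\mathbf 1_{B_R\setminus B_r}\frac{Sn\cdot Nn}{|x|^2}+h\,(x\cdot\nabla S):N-h\operatorname{div}S\cdot Nx .$$
We have $Sn\cdot Nn\ge\frac34|Nn|^2-|S-N|^2$ and $h|x|\le1/\max(r,|x|)$. The third term is bounded by $CE_r$. The last one is bounded by $\frac14|Nn|^2|x|^{-2}+CE_r$ on $B_R\setminus B_r$, and by $C|\nabla S|/r$ on $B_r$. Hence
$$\Theta_b(r)+\frac12\int_{B_R\setminus B_r}\frac{|Nn|^2}{|x|^2}b\,d\rho\le\Theta_b(R)+CI+C\sqrt{\Theta(r)I}+\kappa\Big(\int_{B_R}\frac{d\rho}{\max(r,|x|)^2}\Big)^{1/2}.\tag{5.16}$$

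*Step 3.* Take $b=1$, $\kappa=0$, $R=r_k$ and $r\in[r_{k+1},r_k)$. Then (5.15) and (5.16) give
$$\Theta_{k+1}^*\le\Theta_k^*+C\delta_k\Theta_{k+1}^*,$$
with $C$ independent of $r_0$. Fix $r_0$ so small that $C\delta_1\le\frac12$. Since $\sum\delta_k<\infty$ and $\Theta_1^*\le r_1^{-2}\rho(\Omega)$, the sequence $\Theta_k^*$ is bounded. This proves the bound on $\Theta$, and (5.13).

For general $b$, the error terms in (5.16) between $r=r_{j+1}$ and $R=r_j$ are now at most $C\delta_j+C\kappa/\delta_j$. Summing over $k\le j<l$ gives (5.14). □

### 5.2 Lipschitz regularity and first order expansions

The bound on $\Theta$ only places $\nabla v$ in $BMO$. To go further, we show that the averages of $\nabla v$ converge as the scale tends to zero.

Let $\eta$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\eta_r(x)=\eta(|x|/r)$. On $B_{r_1}\setminus\{0\}$ define
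$$S=\sum_{k\ge1}(\eta_{2r_k}-\eta_{2r_{k+1}})\,\xi_{r_{k+1}^2},\qquad q=|\nabla S|^2+\frac{|S-N|^2}{|x|^2}.$$
The coefficients form a partition of unity. The $k$-th one is supported in $\{r_{k+1}\le|x|\le2r_k\}$. Their gradients are bounded by $C/|x|$ and add up to zero. Thus $|S|\le1$, and (2.3) and (5.13) give
$$\int_{B_{r_k}}q\,d\rho\le C\delta_k^2.\tag{5.17}$$

In the next two lemmas, $b$ has defect $0$ in $\omega$, and
$$\hat\rho=b\rho,\qquad\sigma_k=\Theta_b(r_k)+\delta_k .$$
By (5.14), $\Theta_b(r_l)\le C\sigma_k$ for $l\ge k$. The directions that occur along a flat fold through the origin form the compact set
$$\mathcal K=\{(n,A)\in S^2\times\mathcal R:\ An=0\},$$
where $S^2$ is the unit sphere. The next lemma says that the other directions carry little mass.

**Lemma 7** *For every neighbourhood $\mathcal U$ of $\mathcal K$ in $S^2\times\mathbb S$ there is $C$ such that*
$$\int_{B_{r_k}}\frac{|Sn|^2+\mathbf 1_{\{(n,S)\notin\mathcal U\}}}{|x|^2}\,d\hat\rho\le C\sigma_k\qquad(k\ge1).$$

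*Proof.* The term $|Sn|^2$ is controlled by (5.14) and (5.17). By compactness, there is an open neighbourhood $\mathcal N$ of $\mathcal R$ such that $(n,A)\notin\mathcal U$ implies $A\notin\mathcal N$ or $|An|\ge c$. It remains to treat the set $\{S\notin\mathcal N\}$.

If $|A|=1$ and $A\notin\mathcal R$, all eigenvalues of $A$ lie in $(-1,1)$, so $T(A)=\mathrm{Id}-A^2$ is invertible. Choose $f\in C_c^\infty(\mathbb S;[0,1])$, supported where $T$ is invertible and equal to $1$ near $\{|A|=1\}\setminus\mathcal N$. Where $S\notin\mathcal N$ and $f(S)\ne1$, we have $|S-N|\ge c$, and (5.17) applies.

For the remaining part, let $\zeta=\eta_{r_k}-\eta_{r_l}$ with $l>k$, and
$$W=\zeta^2f(S)^2\,T(S)^{-1}\frac x{|x|^2}.$$
Use (2.1) with the test field $Y_{ijp}=W_pS_{ij}$. Replacing $S:N$ by $1$ and the product $SN$ by $SS$, we obtain
$$\Big|\int T(S):\nabla W\,d\hat\rho\Big|\le C\int\big(|W||\nabla S|+|\nabla W||S-N|\big)\,d\hat\rho .$$
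Since $\operatorname{div}(x/|x|^2)=|x|^{-2}$, expanding $\nabla W$ gives
$$\int\frac{\zeta^2f(S)^2}{|x|^2}\,d\hat\rho\le C\int\frac{\zeta f(S)}{|x|}\big(\sqrt q+|\nabla\zeta|\big)\,d\hat\rho .$$
By the Cauchy–Schwarz inequality, the left-hand side is at most $C(\delta_k^2+\Theta_b(r_k)+\Theta_b(r_l))\le C\sigma_k$. Let $l\to\infty$. The annulus $B_{r_k}\setminus B_{r_k/2}$ contributes at most $4\Theta_b(r_k)$, which completes the proof. □

Define the averages
$$\langle F\rangle_r=-\frac1{4\pi}\int F\,\nabla\eta_r\cdot\frac x{|x|^3}\,dx .$$
The weight is a smooth radial probability density.

**Lemma 8** *Let $F\in BV(B_{r_1})$ satisfy $|DF|\le\hat\rho$. Then $\langle F\rangle_r$ has a limit $\langle F\rangle_0$ as $r\to0$, and $|\langle F\rangle_{r_k}-\langle F\rangle_0|\le C\sigma_k$.*

*Proof.* We add a curl to $x/|x|^3$ so as to make it $\hat\rho$-integrable.

For $(n,A)$ near $\mathcal K$, the eigenvalue of $A$ of largest modulus is simple and has modulus above $\frac12$. Its unit eigenvector $\nu$ is locally smooth and satisfies $|\nu\cdot n|\le\min(\frac12,2|An|)$. Set
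$$\tau=\frac{\nu-(\nu\cdot n)n}{|\nu-(\nu\cdot n)n|},\qquad\tau'=n\times\tau,\qquad\alpha=\tau'\cdot d\tau=\frac{\tau'\cdot d\nu-(\nu\cdot n)\,\tau'\cdot dn}{|\nu-(\nu\cdot n)n|}.$$
The one-form $\alpha$ does not depend on the sign of $\nu$. It is therefore well defined on a neighbourhood of $\mathcal K$. Expanding in the frame $(\tau,\tau',n)$, we find
$$d\alpha=(n\cdot d\tau')\wedge(n\cdot d\tau)=-(\tau\cdot dn)\wedge(\tau'\cdot dn)=-\mathrm{vol},$$
where $\mathrm{vol}$ is the area form of the sphere.

Let $\chi$ be a cut-off compactly supported in this neighbourhood and equal to $1$ on a smaller one, $\mathcal U$. The two-form $\mathrm{vol}+d(\chi\alpha)$ is smooth and bounded, and vanishes on $\mathcal U$.

Now pull back by $x\mapsto(n,S(x))$, and identify forms with vector fields. The form $\chi\alpha$ gives a smooth field $V$, and $\mathrm{vol}+d(\chi\alpha)$ gives $Z=x/|x|^3+\nabla\times V$. They satisfy
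$$|V|\le C\Big(|\nabla S|+\frac{|Sn|}{|x|}\Big),\qquad|Z|\le C\Big(|\nabla S|^2+\frac{\mathbf 1_{\{(n,S)\notin\mathcal U\}}}{|x|^2}\Big).$$
By (5.17) and Lemma 7,
$$\int_{B_{r_k}}(|Z|+|V|^2)\,d\hat\rho\le C\sigma_k .$$

For $r'<r\le r_1$, put $\zeta=\eta_r-\eta_{r'}$. The fields $x/|x|^3$ and $\nabla\times(\zeta V)$ are divergence free away from the origin. Hence
$$4\pi\big(\langle F\rangle_r-\langle F\rangle_{r'}\big)=\int\zeta\frac x{|x|^3}\cdot dDF=\int(\zeta Z+\nabla\zeta\times V)\cdot dDF .$$
The modulus of the right-hand side is at most
$$\int_{B_r}|Z|\,d\hat\rho+C\big(\Theta_b(r)+\Theta_b(r')\big)^{1/2}\Big(\int_{B_r}|V|^2d\hat\rho\Big)^{1/2}.$$
This tends to zero with $r$, so the limit exists. Taking $r=r_k$ and $r'=r_l\to0$ gives the estimate. □

**Theorem 2** *Let $d\in\{2,3\}$ and let $v$ satisfy (3.4) with $g\in L^2(\Omega)$. This covers every solution of $(\mathcal P_{\lambda,\mu})$ with $u_d\in L^2(\Omega)$.*

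*i. The function $v$ is locally Lipschitz in $\Omega$.*

*ii. For every $x\in\Omega$ there are $p\in\mathbb R^d$, $\theta\in\mathbb R$ and a unit vector $\nu$ such that*
$$v(x+h)=v(x)+p\cdot h+\theta\,|\nu\cdot h|+o(|h|).$$

*iii. If $\theta=0$, the essential oscillation of $\nabla v$ on $B_r(x)$ tends to zero with $r$.*

*Proof.* (i) Apply Lemma 8 with $b=1$ and $F=\partial_iv$. At every Lebesgue point $x\in\omega'$ of $\nabla v$, we get
$$|\nabla v(x)-\langle\nabla v\rangle_{r_k}(x)|\le C\big(r_k^{-2}\rho(B_{r_k}(x))+\delta_k\big),\tag{5.18}$$
where the average is centred at $x$. The average is a continuous function of $x$. Taking $k=1$ proves (i).

(ii) Let $x$ be the origin and $U_r(y)=\nabla v(ry)$. By (i) and Lemma 6, the family $U_r$ is bounded in $BV(B_1)$, hence precompact in $L^1(B_1)$. Let $A_r$ be the mean of $\xi$ on $B_r$. By (2.2), (5.13) and (5.14),
$$r^{-2}\int_{B_r}\big(|N-A_r|^2+|Nn|^2\big)\,d\rho\longrightarrow0.\tag{5.19}$$

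Consequently, every limit point $U$ satisfies $DU=A\rho_0$ and $Ay=0$ for $\rho_0$-a.e. $y$, for some constant $A\in\mathbb S$ and some measure $\rho_0\ge0$. So $DU$ is concentrated on $\ker A$. As $DU$ does not charge lines, either $DU=0$ or $\ker A$ is a plane $\nu^\perp$. In both cases,
$$U(y)=p+\theta\operatorname{sign}(\nu\cdot y)\,\nu .$$

Now apply Lemma 8 to $F=\Phi(\nabla v)$, with $\Phi$ any $1$-Lipschitz function. It shows that $\Phi(p+\theta\nu)+\Phi(p-\theta\nu)$ is the same for all limit points. The unordered pair $\{p+\theta\nu,\,p-\theta\nu\}$ is thus determined, and there are at most two limit points. The limit set of the continuous precompact curve $r\mapsto U_r$ is connected, so there is exactly one. By (i), $(v(ry)-v(0))/r$ converges uniformly on $B_1$ to $p\cdot y+\theta|\nu\cdot y|$.

(iii) If $\theta=0$, then $r^{-2}\int\eta_r\,dH\to0$. Moreover,
$$\int\eta_r\,d\rho\le\Big|\int\eta_r\,dH\Big|+2\int_{B_r}|N-A_r|\,d\rho .$$
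By (5.19), $\Theta(r)\to0$. By (5.18), the limit of the essential oscillation is at most $C(\Theta(2r_k)+\delta_k)$ for every $k$. It is therefore zero. □

### 5.3 Continuous differentiability up to flat folds

**Theorem 3** *Let $d\in\{2,3\}$ and assume $(\mathcal H_\infty)$. Then the function $v_0$ in (4.12) belongs to $C^1(O')$.*

*The set of points of $O$ where $v$ is not differentiable is the union of the sections $P\cap O$ with $m(\{P\})\ne0$. These sections are disjoint and at most countably many. Across each of them, $\nabla v$ jumps by the constant vector $m(\{P\})\,\nu_P$.*

*Proof.* Take $\omega\Subset O'$, and write $\Theta^a(r)=r^{-2}\rho^a(B_r)$. For large $l$, let $M=r_l^{-1/4}$. By Lemma 4, $b_M$ has defect $C\delta_l^2$. The measure $(1-b_M)\rho^a$ has density at most $M^2$. So (5.14) gives, for $1\le k<l$,
$$\Theta^a(r_l)\le\Theta_{b_M}(r_l)+CM^2r_l\le r_k^{-2}\int_{\{|\nabla^2v|>M\}}|\nabla^2v|\,dx+C\delta_k+Cr_l^{1/2}.$$
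Let first $l\to\infty$ and then $k\to\infty$. We obtain $\Theta^a(r_l)\to0$, uniformly with respect to the centre in $\omega'$.

By Lemma 4, $H^a=bH$ for a function $b$ of defect $0$. Since $D^2v_0=H^a$, Lemma 8 applies with $\hat\rho=\rho^a$ and $F=\partial_iv_0$. It shows that the continuous functions $\langle\nabla v_0\rangle_{r_l}$ converge to $\nabla v_0$ in $L^\infty(\omega')$. Hence $v_0\in C^1(O')$.

By Theorem 1(ii), at most one hyperplane of the support of $m$ passes through a given point of $O$. Once this hyperplane is removed, the integral in (4.12) is differentiable at that point, by dominated convergence. The remaining assertions follow. □

### 5.4 Sharpness

We use the following sufficient condition. Suppose that $\int wy\le\lambda TV(y)$ and $\int wy\le\mu TV^2(y)$ for all $y$ in $BV\cap L^2$ and $BH\cap L^2$ respectively, and that $\int wv=\mu TV^2(v)$ with $v\in X\cap L^2$. Then $(0,v)$ solves $(\mathcal P_{\lambda,\mu})$ for $u_d=v+w$.

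**Example 1 (Flat folds occur).** Let $\Omega=(0,1)^d$ and $X=BH(\Omega)$. Take $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[\frac13,\frac23]$. Let $h$ be any convex function with $h''$ supported in this interval.

Set $v=h(x_1)$ and $w=\mu\chi''(x_1)$. Integration by parts in $x_1$ shows that the condition holds when $\lambda\ge\mu\|\chi'\|_\infty$. The datum $u_d$ is Lipschitz, and $h''$ is an arbitrary finite positive measure on $[\frac13,\frac23]$. So $m$ may have atoms and a Cantor part. Also, $v_0$ need not belong to any $C^{1,\gamma}$ with $\gamma>0$, nor to any $W^{2,p}$ with $p>1$.

**Example 2 (A circular crease for unbounded data).** Let $\Omega=B_4\subset\mathbb R^2$, with polar frame $(n,\tau)$ and $r=|x|$. Choose a function $\vartheta(r)$ that vanishes for $r\le1$, is smooth for $r>1$, and takes values in $(0,\pi)$ on $(1,2)$. We require
$$\vartheta(r)=(r-1)\log^2(r-1)\ \text{ for small }r-1>0,\qquad\vartheta(r)=\pi+r-2\ \text{ near }r=2 .$$
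Let $v$ be continuous and radial, with
$$v'(r)=\exp\int_1^r\frac{\cot\vartheta(s)}s\,ds\quad\text{on }(1,2),\qquad v'=0\quad\text{elsewhere}.$$
The integral converges at $1$ and tends to $-\infty$ at $2$. Thus $v\in BH_0(\Omega)$, and $\nabla v$ jumps by $n$ across the unit circle.

Take $\chi\in C_c^\infty((\frac12,3);[0,1])$ equal to $1$ on $[1,2]$, and set
$$\xi=a\,n\otimes n+b\,\tau\otimes\tau,\qquad(a,b)=\chi\,(\cos\vartheta,\sin\vartheta).$$
The field $\xi$ is continuous and compactly supported, $|\xi|\le1$, and $D^2v=\xi\,|D^2v|$. Its divergence $(a'+(a-b)/r)\,n$ is continuous, and
$$\operatorname{div}^2\xi=a''+\frac{2a'-b'}r=O\big(1+\log^4|r-1|\big).$$
Mollifying $\xi$ shows that the condition holds with $w=\mu\operatorname{div}^2\xi$ when $\lambda\ge\mu\|\operatorname{div}\xi\|_\infty$. The datum lies in $L^p(\Omega)$ for every $p<\infty$. So boundedness cannot be replaced by any such condition in Theorems 1 and 3.

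**Remark 1** The choice of matrix norm also matters. For the nuclear norm, which dominates the trace, every convex function in $BH\cap L^2$ satisfies (3.4) with $g=0$. Cones and curved creases are then possible.

## 6 Conclusion

The second order component is much more regular than a generic function with bounded Hessian. For a bounded image in the plane or in space, it is locally of class $C^1\cap W^{2,1}$ up to flat folds, and on a convex domain each fold runs from boundary to boundary. Curved or interrupted creases of the data never appear as creases of $v$, whatever the values of $\lambda$ and $\mu$.

All our results are interior ones. We do not know on which domains the condition $v\in BH_0(\Omega)$ excludes the flat folds as well. Flatness holds in every dimension, but we do not know whether the Lipschitz and $C^1$ statements hold for $d\ge4$.
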